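# The Automaton-Independent Cost of Learning in Discounted Non-Markovian Reward Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are specified by an automaton, a learner can estimate the environment once and use the estimate in every automaton state. The guarantee stated for QR-Max pays for this estimate quadratically in the number $S$ of environment states, whereas Markovian rewards cost only linearly. We determine how far this price can be lowered while remaining independent of the automaton. Fix $A\ge2$ actions and a discount factor $\gamma\in(0,1)$. For large $S$ and $T\ge S^6$ steps, the minimax regret, in the worst case over finite automata given to the learner in advance, is $\sqrt{S^{\kappa}T}$ up to logarithmic factors, where

$$\kappa=\max\Big\{\tfrac32,\;2-\log_A\tfrac1\gamma\Big\}.$$

The exponent lies strictly between 1 and 2 and has a phase transition at $\gamma\sqrt A=1$. The lower bound uses automata with up to $T^{S^2}$ states. The upper bound is information-theoretic and holds for every finite automaton. If $\epsilon$-suboptimal actions are counted instead, with $\epsilon\le c/S$ for a small constant $c$, the quadratic price is unavoidable.

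## 1 Introduction

In a Non-Markovian Reward Decision Process (NMRDP), the environment is Markovian but the reward depends on the history, usually through a finite automaton [Bacchus et al., 1996; Toro Icarte et al., 2022]. Trapasso, Iocchi and Patrizi [2025] exploit this in QR-Max, which shares one environment model among all automaton states. Their PAC-MDP bound has two terms. One pays for discovering the automaton. The other, $SAm_E$, pays for the environment and does not depend on the automaton. The sample threshold $m_E$ must make each transition distribution accurate in $\ell_1$, so it grows linearly in $S$ and the environment term is quadratic. With Markovian rewards, a linear dependence suffices [Strehl et al., 2009; He et al., 2021].

We ask how much of the extra factor $S$ is necessary. To isolate the environment term, we give the learner the whole automaton, as in the QR-MaxRM variant, and seek the best guarantee valid for every finite automaton. For fixed $A\ge2$ and $\gamma$, large $S$ and $T\ge S^6$, we show that the optimal regret is $\tilde\Theta(\sqrt{S^\kappa T})$ (Theorems 3 and 6). The exponent is $3/2$ when $\gamma\le A^{-1/2}$ and rises towards 2 as $\gamma\to1$. At the parameters of the QR-Max experiments, $A=4$ and $\gamma=0.9$, it is about $1.924$. When mistakes are counted over an unbounded run, as in the analysis of QR-Max, the exponent 2 is necessary at accuracies $\epsilon\le c/S$ (Theorem 4).

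The obstacle to a lower bound is that a public automaton knows nothing the learner does not know. It must find, again and again, a reward whose expectation the learner cannot predict from their common samples. We construct a heavy-tailed prior under which such a reward exists for a constant fraction of all sample sizes. For the upper bound, we show that no prior allows large prediction errors much more often than ours does.

## 2 Related Work

For reward machines with average reward, Bourel et al. [2024] prove a regret bound whose environment part grows as $\sqrt{S^2AT}$, and a lower bound growing as $\sqrt{SAT}$. For episodic problems with a known machine, Lin and Zhang [2025] obtain a leading term that grows as $\sqrt{SAT}$ times the logarithm of the number of machine states. Neither work determines the automaton-independent rate.

The closest regret result is that of Wu et al. [2021] on episodic multi-objective learning. With many objectives, they give upper and lower bounds growing as $\sqrt{S^2AT}$. Their rewards are supplied by an outside adversary. Ours follow a deterministic rule disclosed in advance, so they reveal nothing about the environment beyond the history. We also show that a fixed discount factor and action set change the exponent.

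Lower bounds quadratic in $S$ are known for reward-free exploration [Jin et al., 2020] and for exponentially many known rewards [Chen and Zhang, 2026]. There the learner must be correct for all rewards at once, whereas a regret minimizer visits only $T$ automaton states. Theorem 4 is in the spirit of those results. We borrow from Jin et al. the layout of tree leaves that share their successor states.

Several tools come from elsewhere. Elder [2016] observed that priors built from error-correcting codes can leave the posterior very uncertain in one direction. Our prior makes this effect persist, using random weights reminiscent of the random energy model [Derrida, 1981]. The upper bound adapts the mistake-list experts of Ben-David et al. [2009] and inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020]. It passes from Bayesian to worst-case regret as in Bubeck et al. [2015]. The threshold $\gamma\sqrt A=1$ also arises, for a different quantity, in open-loop planning [Bubeck and Munos, 2010].

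## 3 Background

We write $S$ and $A$ both for the sets of states and actions and for their sizes, with $S,A\ge2$. The environment is an unknown kernel $P$, whose row at $z=(s,a)$ is $P_z$. The automaton has a finite state set $Q$, an initial state, a transition function $\eta:Q\times S\to Q$ and rewards $R:Q\times S\to[0,1]$, all known to the agent. From $x=(s,q)$, action $a$ leads to $(s',\eta(q,s'))$ with $s'\sim P_{s,a}$ and pays $R(q,s')$. The agent follows a single trajectory and may randomize.

An additional unknown Markovian reward in $[0,1]$ fits this model. Round it randomly to a bit, append the bit to the state, and halve the total reward. This only doubles $S$.

Let $H=1/(1-\gamma)$. Let $V^*$ and $Q^*$ be the optimal discounted value functions on $S\times Q$, and put $\mathrm{gap}(x,a)=V^*(x)-Q^*(x,a)$. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{gap}(x_t,a_t).$$

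Another common definition sums the differences between $V^*(x_t)$ and the agent's expected return from time $t$. Each difference has expectation $\sum_j\gamma^j\,\mathbb E\,\mathrm{gap}(x_{t+j},a_{t+j})$, so that quantity lies between $\mathrm{Reg}_T$ and $H\,\mathrm{Reg}_T+H^3$.

Throughout, $\alpha=\log_A(1/\gamma)$ and $\kappa=\max\{3/2,2-\alpha\}$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. We regard each pair $z$ as holding a *tape* of independent draws from $P_z$, read once per visit.

## 4 Coupling Rewards to Environment Samples

Fix a prior on distributions $p$ over a finite set $O$, and parameters $K$ and $\Delta$. Call a sample from $p$ *ambiguous* if there is a *test* $v:O\to[0,1]$ such that, under the posterior, $Y=\langle p,v\rangle-\frac12$ satisfies

$$\mathbb EY=-\Delta,\qquad \Pr(Y\ge\Delta)\ge\frac1{20K},\tag{1}$$

and $|Y|\le1002\Delta$ on the whole support of the prior. A gamble paying $v$ is thus worse than a sure $\frac12$ on average, but may be better. The posterior depends only on the outcome counts, so we choose tests as functions of the counts.

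**Lemma 1 (Persistent Ambiguity).** *There are absolute constants $B_0\in\mathbb N$ and $c_\Delta>0$ with the following property. Let $K\ge1$, $B\ge B_0$, $L=BK$, $d=BL$ and $N\ge d^3$ be integers, and let $\Delta=c_\Delta\sqrt{L/N}$. There is a finitely supported prior on distributions over $4d$ outcomes such that the expected number of $n\in\{0,\dots,N-1\}$ for which the first $n$ draws are ambiguous is at least $N/1100$.*

Since $L=\sqrt{dK}$, the uncertainty $\Delta$ exceeds the usual $N^{-1/2}$ by a factor of order $(dK)^{1/4}$.

### 4.1 Hard Instance

**Environment.** The states are a corridor of $\ell_0=\lceil25H\rceil$ states, a forest of complete $A$-ary trees of depth $h$ with $m$ leaves in total, the set $O$, and a state $\bot$. Any remaining states are unreachable.

Play starts at the entrance of the corridor and proceeds in *rounds* of $\ell_0+h+2$ steps. The agent is carried along the corridor and then to a uniformly random root. Its actions steer it down that tree to a leaf $k$. There, action 1 (*pull*) leads to an outcome $o\sim p^k$ in $O$, and any other action (*pass*) leads to $\bot$. The next step returns to the entrance. The distributions $p^k$ are drawn independently from the prior of Lemma 1.

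**Automaton.** The automaton stores the last environment state and, for each leaf, the counts of its first $N$ outcomes. A leaf is *exhausted* once it has been pulled $N$ times. Before that, it is *open* if its sample is ambiguous and *pending* otherwise.

Rewards are paid only on leaving a leaf. A pass pays $\frac12$. Pulls are paid as follows.

1. If the tree has a pending leaf, the first such leaf is *designated* and pays $\frac12+\Delta$. All other leaves pay $\frac12-\Delta$.
2. Otherwise, an open leaf pays $v(o)$, where $v$ is its current test, and an exhausted leaf pays $\frac12-\Delta$.

This automaton is deterministic, does not depend on the $p^k$, and has at most $S(N+1)^{4dm}$ states.

### 4.2 Theoretical Limits of Automaton-Independent Learning

In a given round, let $\frac12+Y_k$ be the expected payment, under $p^k$, for pulling leaf $k$ of the current tree. Let $Y_{\rm ch}=Y_k$ if the agent pulls $k$, and $Y_{\rm ch}=0$ if it passes.

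**Lemma 2 (Cost of a Round).** *Let $\zeta=10^{-7}\Delta$. Pulling leaf $k$ has gap at least $-Y_k-\zeta$. The gaps in a round sum to at least*

$$\gamma^h\big(\max\{0,\max_kY_k\}-Y_{\rm ch}-\zeta\big).$$

**Theorem 3 (Regret Lower Bound).** *Let $A\ge2$, $\gamma\in(0,1)$, $S\ge CH$ and $T\ge S^6$. There is an automaton with at most $T^{S^2}$ states such that every agent, even knowing the automaton, has in some environment*

$$\mathrm{Reg}_T\ge c\,A^{-1/4}\sqrt{\frac{S^\kappa T}{H+\ln S}}.$$

*Proof Sketch.* Take $K=A^h$ and $d,m\asymp S$. An agent that exhausts most leaves makes order $mN$ pulls of open leaves, each costing about $\Delta$. An agent that does not exhaust them loses order $\gamma^h\Delta$ per round, because some leaf of the current tree is often worth pulling and it cannot tell which. Over $M$ rounds these costs balance at $N\asymp\gamma^hM/m$. The squared regret is then at least of order

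$$M\,S\,\gamma^h\sqrt{SA^h}.$$

This is largest at $h=0$ if $\gamma\sqrt A\le1$, and at $A^h\approx S$ otherwise.

**Theorem 4 (Mistake Lower Bound).** *Let $A\ge2$, $\gamma\in(0,1)$, $S\ge CH$ and $0<\epsilon\le c/S$. There is a finite automaton such that every agent, even knowing it, takes in some environment at least $cS^2/\epsilon^2$ actions of gap greater than $\epsilon$, with probability at least $1/2$.*

**QR-Max Comparison.** If a greedy policy takes an action of gap greater than $\epsilon$, it is not $\epsilon$-optimal at that step. Theorem 4 therefore shows that, at these accuracies, an automaton-independent PAC-MDP bound of the kind stated for QR-Max must be $\Omega(S^2/\epsilon^2)$. Taking $\gamma$ close to 1 in Theorem 3 also excludes every automaton-independent regret bound of the form $\sqrt{S^{2-c}T}\,\mathrm{poly}(A,H,\ln T)$.

Appendix A contains the complete proofs.

## 5 Posterior-Mean Planning: A Matching Upper Bound

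We describe an agent that is given a prior on $P$, and bound its regret uniformly over priors. Minimax duality then removes the prior. In this section and Appendix B, except in the statement of Theorem 6, rewards are multiplied by $1-\gamma$ so that values lie in $[0,1]$. Assume $T\ge S^4A^2$ and set

$$\Lambda=\sqrt A\,S^{\kappa-1},\qquad \varepsilon=\sqrt{SA\Lambda/T},\qquad \iota=216\ln T,\qquad \ell=\lceil H\ln T\rceil .$$

### Planning

Time is divided into *phases* of $J=\lceil1/\varepsilon\rceil$ steps. At the start of a phase, let $\bar P_z$ be the posterior mean of $P_z$ and $n(z)$ the number of visits to $z$. Define the bonus

$$b(z)=\min\Big\{1,\frac{\iota\Lambda}{\varepsilon\,n(z)}\Big\},$$

with $b(z)=1$ if $n(z)=0$. For $x=(s,q)$ and $z=(s,a)$, the phase's *plan* is the unique solution of the Bellman equations

$$\hat Q(x,a)=\min\{1,\;b(z)+\langle\bar P_z,W_q\rangle\},\qquad \hat V(x)=\max_a\hat Q(x,a),$$

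$$W_q(s')=R(q,s')+\gamma\hat V(s',\eta(q,s')).$$

Note that $W_q\in[0,1]^S$. Let $g(x,a)=\hat V(x)-\hat Q(x,a)$ be the estimated gap.

### Exploration

At each step $t$, the agent draws an independent $\xi_t\in[0,1]$ with $\Pr(\xi_t\ge y)=\varepsilon/(\varepsilon+y)$ for $y\in[0,1]$. It then picks uniformly among the actions satisfying

$$g(x_t,a)\le\max_{t-\ell<u\le t}\xi_u.$$

One large draw thus unlocks a whole sequence of apparently poor actions.

### Regret Guarantee

For the current plan, define the prediction error and its *excess at depth $h$*:

$$e(x,a)=\langle P_z-\bar P_z,W_q\rangle,\qquad D_h(x,a)=\big(|e(x,a)|-b(z)-\varepsilon\gamma^{-h}\big)_+ .$$

Call $h\ge0$ *shallow* if $\gamma^hS>\Lambda$, and *deep* otherwise.

**Lemma 5 (Large Errors Are Rare).** *For every prior and every automaton:*

*(a) With probability at least $1-2T^{-3}$, $D_h$ vanishes identically in all phases, for all deep $h$.*

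*(b) For every shallow $h$, $\ \mathbb E\sum_{t\le T}D_h(x_t,a_t)^2\le C\iota^2S^2A\gamma^h/\Lambda$.*

**Theorem 6 (Regret Upper Bound).** *Let $S,A\ge2$, $\gamma\in(0,1)$ and $T\ge S^4A^2$. For every finite automaton there is an agent such that, in every environment,*

$$\mathrm{Reg}_T\le CH^3A^{3/4}(\ln T)^3\sqrt{S^\kappa T}.$$

*Proof Sketch.* An error located $h$ steps along the optimal policy is discounted by $\gamma^h$. The agent follows that path with probability of order $A^{-h-1}$, reduced further only when estimated gaps along the path offset the error. Lemma 5(b) supplies a second factor $\gamma^h$. Depth $h$ therefore contributes in proportion to $(\gamma^2A)^h$, until Lemma 5(a) cuts the sum off.

Appendix B contains the complete proofs.

## 6 Conclusions

For a fixed action set and discount factor, large $S$ and $T\ge S^6$, the best regret achievable uniformly over known automata is $\tilde\Theta(\sqrt{S^\kappa T})$. Sharing one environment model among arbitrarily many automaton states costs polynomially more than learning with a Markovian reward, and polynomially less than the $\ell_1$ analysis suggests.

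Our bounds differ by polynomial factors in $A$ and $H$. The hard automata are exponentially large and grow with $T$, so the exact rate for automata of a prescribed size remains open. The agent of Theorem 6 is obtained by duality, and we do not claim that it is computationally efficient.

## A Detailed Proofs for the Lower Bounds

### A.1 Notation and Preliminaries

We use the following theorem of Kashin [1977]. *There is $c_*\in(0,1]$ such that, for every $d$, some $d$-dimensional subspace of $\mathbb R^{2d}$ satisfies $\|x\|_1\ge c_*\sqrt{2d}\,\|x\|$ for all its vectors $x$.*

Take a basis of this subspace that is orthonormal for the uniform probability measure on the $2d$ coordinates. Evaluating the basis at each coordinate gives $2d$ vectors in $\mathbb R^d$. Adjoin their negatives, and index the resulting $4d$ vectors as $\chi(o)$, $o\in O$, with $\chi(-o)=-\chi(o)$. Writing $\bar{\mathbb E}$ for the uniform average over $O$, we have

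$$\bar{\mathbb E}\,\chi\chi^\top=I,\qquad\|\chi(o)\|^2\le2d,\qquad\bar{\mathbb E}|\langle y,\chi\rangle|\ge c_*\|y\|.$$

The compact convex set $\{\bar{\mathbb E}[v\chi]:|v|\le1\}$ has support function $y\mapsto\bar{\mathbb E}|\langle y,\chi\rangle|$, so it contains the ball of radius $c_*$. Passing to odd parts, every unit vector $y$ has an odd function $v_y:O\to[-1,1]$ with

$$\bar{\mathbb E}[v_y\chi]=c_*y.\tag{A.1}$$

Set $\tau=1/(100\sqrt N)$ and $\Delta=c_*\tau\sqrt L/2000$, which defines $c_\Delta$. Then $\tau^2d^3\le10^{-4}$. Since $L\ge B\ge B_0$, we may assume that $B$ and $L$ are large. For $\theta\in\{\pm1\}^d$, define

$$f_\theta=\tau\langle\theta,\chi\rangle,\qquad\psi_\theta=\bar{\mathbb E}\cosh f_\theta,\qquad p_\theta(o)=\frac{e^{f_\theta(o)}}{4d\,\psi_\theta}.$$

We have $|f_\theta|\le\sqrt2\,\tau d\le1$ and $\bar{\mathbb E}f_\theta^2=\tau^2d$. If $v$ is odd and $|v|\le1$, then $\langle p_\theta,v\rangle=\bar{\mathbb E}[v\sinh f_\theta]/\psi_\theta$. Hence

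$$\big|\langle p_\theta,v\rangle-\bar{\mathbb E}[vf_\theta]\big|\le\bar{\mathbb E}|f_\theta|^3+(\psi_\theta-1)\,\bar{\mathbb E}|f_\theta|\le3\tau^3d^2\le\Delta.\tag{A.2}$$

Also $0\le\psi_\theta-1-\tau^2d/2\le\bar{\mathbb E}f_\theta^4\le2\tau^4d^3$. For $n\le N$, the quantity $\psi_\theta^n$ therefore varies with $\theta$ by a factor of at most $\exp(2N\tau^4d^3)\le2$.

Divide the $d$ coordinates into $B$ blocks of length $L$, and write $\theta=(\theta_1,\dots,\theta_B)$. For a sample $\mathbf o=(o_1,\dots,o_n)$ with $n\le N$, let $\lambda=\tau\sum_i\chi(o_i)$. Let $\nu_j$ be the distribution on $\{\pm1\}^L$ proportional to $e^{\langle u,\lambda_j\rangle}$.

Given positive weights $w_j(u)$, let $\mu_w$ be the prior proportional to $\prod_jw_j(\theta_j)$. The likelihood is proportional to $\psi_\theta^{-n}e^{\langle\theta,\lambda\rangle}$, so

$$\mu_w(\theta\mid\mathbf o)\ge\frac12\prod_j\frac{\nu_j(\theta_j)w_j(\theta_j)}{Z_j},\qquad Z_j=\sum_u\nu_j(u)w_j(u).\tag{A.3}$$

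Call block $j$ *flat* if $\|\lambda_j\|^2\le L/400$. In that case $\|\lambda_j\|_1\le L/20$, and

$$2^{-L}e^{-L/10}\le\nu_j(u)\le2^{-L}e^{L/20}.\tag{A.4}$$

By Bessel's inequality, the mean of $\chi$ under $p_\theta$ has norm at most $(\bar{\mathbb E}\sinh^2f_\theta)^{1/2}\le2\tau\sqrt d$. Thus

$$\mathbb E\|\lambda\|^2\le\tau^2(2dn+4n^2\tau^2d)\le d/1600.$$

For every $\theta$, with probability at least $1/2$ we have $\|\lambda\|^2\le d/800$, and then at least $B/2$ blocks are flat.

### A.2 Proof of Lemma 1 (Persistent Ambiguity)

Given $w$ and $\mathbf o$, call block $j$ *split* if some $u^*\in\{\pm1\}^L$ satisfies

$$\nu_j(u^*)w_j(u^*)\ge B,\qquad\sum_{u:\,\langle u,u^*\rangle\le L/2}\nu_j(u)w_j(u)\ge\frac L4,\qquad Z_j\le10L.$$

**1. A split block makes the sample ambiguous.** Let $\rho=\langle\theta_j,u^*\rangle/L$. By (A.3), the posterior satisfies

$$\Pr(\rho=1)\ge\frac B{20L}=\frac1{20K},\qquad\Pr\Big(\rho\le\frac12\Big)\ge\frac1{80}.$$

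The posterior mean of $\rho$ is thus at most $1-1/160$.

Let $y$ equal $u^*/\sqrt L$ on block $j$ and zero elsewhere. By (A.1) and (A.2), $|\langle p_\theta,v_y\rangle-2000\Delta\rho|\le\Delta$ for every $\theta$. Let $\bar v$ be the posterior mean of $\langle p_\theta,v_y\rangle$, and put

$$v=\tfrac12-\Delta+\tfrac14(v_y-\bar v).$$

Since $2000\Delta\le1/100$, the function $v$ takes values in $[0,1]$. The corresponding $Y$ has posterior mean $-\Delta$ and satisfies $|Y|\le1002\Delta$. When $\rho=1$,

$$Y\ge-\Delta+\tfrac14(12.5\Delta-2\Delta)\ge\Delta.$$

**2. Random weights split a flat block with probability of order $1/B$.** Draw all weights independently as $w_j(u)=\min\{1/U_{j,u},4^L\}$, with $U_{j,u}$ uniform on $(0,1)$. Then $\Pr(w_j(u)\ge x)=1/x$ for $1\le x\le4^L$, and the mean weight is $\bar w=1+L\ln4\le2L$.

Fix $\mathbf o$ and a flat block, and drop the index $j$. Fix $u^*$ with $\nu(u^*)\ge2^{-L-1}$. Such points have total $\nu$-mass at least $1/2$. Since $2B/\nu(u^*)\le4^L$,

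$$\Pr\big(B\le\nu(u^*)w(u^*)<2B\big)=\frac{\nu(u^*)}{2B}.$$

The following three events depend only on the other weights, and each has probability at most $1/4$.

- *Some $u\ne u^*$ has $\nu(u)w(u)\ge B$.* A union bound gives probability at most $1/B$.
- *The sum $\sum_{u\ne u^*}\nu(u)w(u)$ exceeds $8L$.* Apply Markov's inequality.
- *The sum of $\nu(u)w(u)$ over $\Gamma=\{u:\langle u,u^*\rangle\le L/2\}$ is less than $L/4$.* By Hoeffding's inequality and (A.4), $\nu(\Gamma)\ge1-e^{L/20-L/8}\ge5/6$. Let $X_u=\min\{\nu(u)w(u),1\}$. By (A.4), $1/\nu(u)\le4^L$, so
$$\mathbb EX_u\ge\nu(u)\ln\frac1{\nu(u)}\ge0.6L\,\nu(u),\qquad\mathbb EX_u^2\le2\nu(u).$$
Hence $\sum_{u\in\Gamma}X_u$ has mean at least $L/2$ and variance at most 2. Chebyshev's inequality bounds the probability by $32/L^2$.

If $B\le\nu(u^*)w(u^*)<2B$ and none of these events occurs, the block is split, because $Z\le8L+2B\le10L$. These outcomes are disjoint for different $u^*$. Summing over $u^*$, a flat block is split with probability at least $1/(16B)$.

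**3. Choosing the weights.** The law of the sample depends on $w$, and we account for this by a change of measure. Let

$$\omega=\prod_j\frac{2^{-L}\sum_uw_j(u)}{\bar w},$$

so that $\mathbb E_w\omega=1$. Fix $n<N$, and let $\mathcal S$ be the event that some block is split. Let $\bar p$ be the law of $\mathbf o$ under the uniform prior. Applying (A.3) with constant weights gives $2^{-d}p_\theta(\mathbf o)\ge\frac12\bar p(\mathbf o)\prod_j\nu_j(\theta_j)$. Therefore

$$
\begin{aligned}
\mathbb E_w\big[\omega\Pr\nolimits_{\mu_w}(\mathcal S)\big]
&=\sum_{\mathbf o}\mathbb E_w\Big[\mathbf 1_{\mathcal S}\sum_\theta2^{-d}p_\theta(\mathbf o)\prod_j\frac{w_j(\theta_j)}{\bar w}\Big]\\
&\ge\frac12\sum_{\mathbf o}\bar p(\mathbf o)\,\mathbb E_w\Big[\mathbf 1_{\mathcal S}\prod_j\frac{Z_j}{\bar w}\Big].
\end{aligned}
$$

For fixed $\mathbf o$, the density $\prod_jZ_j/\bar w$ defines a probability measure under which the blocks remain independent. A split block has $Z_j/\bar w\ge1/8$. Under this measure, each flat block is therefore split with probability at least $1/(128B)$.

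With $\bar p$-probability at least $1/2$, there are at least $B/2$ flat blocks. The last display is thus at least $\frac14(1-e^{-1/256})\ge1/1100$. Summing over $n<N$ and using $\mathbb E_w\omega=1$, some $w$ satisfies $\sum_n\Pr_{\mu_w}(\mathcal S)\ge N/1100$. By Step 1, $\mu_w$ is the required prior. ∎

### A.3 Proof of Lemma 2 (Cost of a Round)

Let $\underline V$ be the value of always passing, measured at the start of a round. No policy earns more than $\frac12+1002\Delta$ per round in expectation. Rewards arrive at fixed times, each preceded by the corridor, and $\gamma^{\ell_0}\le e^{-25}$. At the start of any round, therefore,

$$0\le V^*-\underline V\le1002\Delta\,\frac{e^{-25}}{1-e^{-25}}\le\zeta.$$

At leaf $k$, the quantity $Q^*-\frac12-\gamma^2\underline V$ thus lies in $[Y_k,Y_k+\zeta]$ for a pull and in $[0,\zeta]$ for a pass. This proves the first claim.

Inside a tree, transitions are deterministic and unrewarded. Along the path $x_0,\dots,x_h$ from root to leaf, the gaps telescope:

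$$\sum_{j\le h}\mathrm{gap}(x_j,a_j)\ge\sum_{j\le h}\gamma^j\,\mathrm{gap}(x_j,a_j)=V^*(x_0)-\gamma^hQ^*(x_h,a_h).$$

Since $V^*(x_0)$ is $\gamma^h$ times the largest value of $Q^*$ at a leaf of the tree, the second claim follows. ∎

### A.4 Proof of Theorem 3

**Parameters.** If $\alpha\ge1/2$, take $h=0$. Otherwise take the largest $h\ge0$ with $A^h\le S/(16B_0^2)$. Put $K=A^h$, so that $\gamma^h=K^{-\alpha}$. In both cases,

$$\gamma^h\ge S^{-1/2},\qquad\gamma^h\sqrt{SK}\ge cA^{-1/2}S^{\kappa-1}.\tag{A.5}$$

Let $B=\lfloor\sqrt{S/(16K)}\rfloor\ge B_0$. Then $d\le S/16$ and $L\ge\sqrt{SK}/8$. Use $\lfloor S/(4K)\rfloor$ trees, so that $S/8\le m\le S/4$. The trees occupy at most $S/2$ states and $O$ at most $S/4$. The corridor and $\bot$ fit in the remainder because $S\ge CH$.

Set

$$M=\Big\lfloor\frac T{\ell_0+h+2}\Big\rfloor,\qquad N=\Big\lfloor\frac{\gamma^hM}{2\cdot10^5\,m}\Big\rfloor .$$

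A round has at most $S$ steps, so $M\ge S^5$, and (A.5) gives $N\ge d^3$. The automaton has at most $S(N+1)^{4dm}\le T^{S^2}$ states.

We average over the prior. Given any history, the $p^k$ are independent, and each has the posterior determined by its own sample. Let $F$ be the fraction of leaves not exhausted after $M$ rounds.

**Case 1: $\mathbb EF\le1/2200$.** Under either payment rule, an open leaf has conditional mean $\mathbb EY_k=-\Delta$. By Lemma 2, pulling it has conditional expected gap at least $\Delta/2$.

An exhausted leaf has been pulled once at every ambiguous prefix of length less than $N$ on its tape. By Lemma 1, the expected number of pulls of open leaves is at least $mN(1/1100-\mathbb EF)$. Hence $\mathrm{Reg}_T\ge\Delta mN/4400$.

**Case 2: $\mathbb EF>1/2200$.** Consider a round whose tree has $r\le K$ unexhausted leaves. Condition on the history and on the agent's choices in this round. Call $\max\{0,\max_kY_k\}-Y_{\rm ch}$ the *loss*.

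Under rule 1, the loss is at least $\Delta$ unless the designated leaf is pulled, in which case it is zero. Under rule 2, all $r$ leaves are open. Then $\mathbb EY_{\rm ch}\le0$, and independence together with (1) bounds the expected loss from below by

$$\Delta\Big(1-\Big(1-\frac1{20K}\Big)^r\Big)\ge\frac{\Delta r}{40K}.$$

The tree is uniformly random and exhaustion is permanent, so $\mathbb E[r/K]\ge\mathbb EF$. Designated leaves are pulled at most $mN$ times in total. Lemma 2 now gives

$$\mathrm{Reg}_T\ge\gamma^h\Delta\Big(M\Big(\frac{\mathbb EF}{40}-10^{-7}\Big)-mN\Big)\ge\Delta\big(10^{-5}\gamma^hM-mN\big)\ge\Delta mN.$$

In both cases,

$$\mathrm{Reg}_T\ge c\,m\sqrt{LN}\ge c\sqrt{M\,S\,\gamma^h\sqrt{SK}}.$$

Apply (A.5) and $M\ge cT/(H+\ln S)$. Some environment in the support of the prior attains at least this average. ∎

### A.5 Proof of Theorem 4

Use $m=\lfloor S/4\rfloor$ trees of depth 0. Apply Lemma 1 with $B$ a large absolute constant and

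$$K=\Big\lfloor\frac S{16B^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{c_\Delta^2L}{16\epsilon^2}\Big\rfloor .$$

Then $d\le S/16$, $L\ge cS$, $m\ge2B^2K$ and $\Delta\ge4\epsilon$. The assumption $\epsilon\le c/S$ gives $N\ge d^3$. Call an action of gap greater than $\epsilon$ a *mistake*. By Lemma 2, pulling when $Y_k\le-\Delta/2$ is a mistake, and so is passing when $Y_k\ge\Delta$.

For an ambiguous sample, $\mathbb EY=-\Delta$ and $Y\ge-1002\Delta$ imply $\Pr(Y\le-\Delta/2)\ge1/2004$. Let $X_k$ count the $n<N$ for which the first $n$ entries of tape $k$ are ambiguous and their test has $Y\le-\Delta/2$. The $X_k\in[0,N]$ are independent, with mean at least $c_1N$, where $c_1=1/(1100\cdot2004)$. For large $S$, Hoeffding's inequality gives $\sum_kX_k\ge c_1mN/2$ with probability at least $3/4$.

Let $r$ be the number of leaves that are never exhausted. On the event above, if $r\le c_1m/4$, the agent makes at least $c_1mN/4\ge cS^2/\epsilon^2$ mistakes.

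Almost surely, each of these $r$ leaves is visited infinitely often and is eventually always passed. If one of them ends up pending, or open with $Y_k\ge\Delta$, there are infinitely many mistakes. By martingale convergence, given the infinite history these leaves are independent and have their final posteriors. The probability that $r>c_1m/4$ and there are only finitely many mistakes is therefore at most

$$\Big(1-\frac1{20K}\Big)^{c_1m/4}\le e^{-c_1B^2/40}\le\frac14$$

for large $B$. The conclusion holds with probability at least $1/2$ on average over the prior, and hence in some environment. ∎

## B Posterior-Mean Planning: Detailed Proofs

### B.1 Notation and Preliminaries

The parameters satisfy $\Lambda^2\ge S$, $\varepsilon\le1/S$ and $SA\Lambda/\varepsilon=T\varepsilon\ge1$. If $A^h\ge S$, then $\gamma^hS\le S^{1-\alpha}\le\Lambda$, so $h$ is deep. Every shallow $h$ therefore has $A^h<S$, and

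$$\gamma^{2h}A^{h+1}S=AS\,(A^h)^{1-2\alpha}\le\Lambda^2.\tag{B.1}$$

Let $\mathcal F_t$ be the history up to and including $\xi_t$ and $a_t$. Write $z_t=(s_t,a_t)$ and $\bar P_{t,z}=\mathbb E[P_z\mid\mathcal F_t]$, and let $n_t(z)$ count the visits to $z$ before step $t$. A phase starting at $t_0$ uses $\bar P_{t_0,z}$ and $n_{t_0}(z)$. Let $\hat P_z^n$ be the empirical distribution of the first $n$ entries of tape $z$. It satisfies $\mathbb E\|\hat P_z^n-P_z\|^2\le1/n$.

Changing one entry changes $\|\hat P_z^n-P_z\|$ by at most $\sqrt2/n$. By McDiarmid's inequality, this norm exceeds $n^{-1/2}+u$ with probability at most $e^{-nu^2}$. Taking $u^2=6\ln T/n$, the event

$$\mathcal E=\Big\{\|\hat P_z^n-P_z\|\le\tfrac13\sqrt{\iota/n}\ \text{ for all } z \text{ and } 1\le n\le T\Big\}$$

fails with probability at most $T^{-4}$.

Let $\mathcal G$ be the event that $\mathcal E$ holds and $\Pr(\mathcal E^c\mid\mathcal F_t)\le1/T$ for all $t\le T$. Doob's maximal inequality gives $\Pr(\mathcal G^c)\le2T^{-3}$. On $\mathcal G$, with $n=n_t(z)\ge1$, Jensen's inequality gives $\|\bar P_{t,z}-\hat P_z^n\|\le\frac13\sqrt{\iota/n}+\sqrt2/T$. Hence $\|\bar P_{t,z}-P_z\|^2\le\iota/n$. Since $\|W_q\|^2\le S$, on $\mathcal G$ every plan satisfies

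$$e(x,a)^2\le S\iota/n(z).\tag{B.2}$$

### B.2 Proof of Lemma 5 (Large Errors Are Rare)

If $b(z)=1$, then $D_h=0$ because $|e|\le1$. Otherwise the AM–GM inequality gives

$$\big(b(z)+\varepsilon\gamma^{-h}\big)^2\ge\frac{4\iota\Lambda\gamma^{-h}}{n(z)}.\tag{B.3}$$

Together with (B.2), this proves (a).

For (b), fix a shallow $h$ and let $n_0=\lceil\varepsilon^{-2}\rceil$. If $b(z)<1$ and $n(z)<n_0$, then $b(z)^2\ge S\iota/n(z)$, so again $D_h=0$ on $\mathcal G$. The complement of $\mathcal G$ contributes at most $2T^{-2}$ to the expectation. It remains to treat the *mature* steps, whose plan has $b(z_t)<1$ and $n(z_t)\ge n_0$.

Write $W_t$ for the plan's vector $W_{q_t}$. Split $e(x_t,a_t)=e'_t+e''_t$, where

$$e'_t=\langle P_{z_t}-\bar P_{t,z_t},W_t\rangle,\qquad e''_t=\langle\bar P_{t,z_t}-\bar P_{t_0,z_t},W_t\rangle .$$

Then

$$D_h(x_t,a_t)^2\le2\big(|e'_t|-b(z_t)-\varepsilon\gamma^{-h}\big)_+^2+2(e''_t)^2.$$

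**1. Drift within a phase.** Fix $z$, and let $\rho$ be the first time at which $n_\rho(z)=n_0$. Martingale increments are orthogonal, and the posterior mean minimizes mean squared error. Hence

$$\mathbb E\sum_{u=\rho}^{T-1}\|\bar P_{u+1,z}-\bar P_{u,z}\|^2\le\mathbb E\big[\mathbf 1_{\rho\le T}\|P_z-\bar P_{\rho,z}\|^2\big]\le\mathbb E\|P_z-\hat P_z^{n_0}\|^2\le\varepsilon^2.$$

At a mature step,

$$(e''_t)^2\le S\sum_z\mathbf 1\{n_{t_0}(z)\ge n_0\}\,\|\bar P_{t,z}-\bar P_{t_0,z}\|^2.$$

Take expectations and expand into increments. Each increment is counted for at most $J\le2/\varepsilon$ values of $t$. Therefore

$$\mathbb E\sum_{t\text{ mature}}(e''_t)^2\le2S^2A\varepsilon\le2SA\le2S^2A\gamma^h/\Lambda.$$

**2. A short description of the truth.** Fix $z$ and an integer $i\ge0$ with $2^i\le T$. Let $I$ be the set of mature steps with $z_t=z$ whose plan has $2^i\le n(z)<2^{i+1}$. Put

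$$\beta^2=\frac{\iota\Lambda\gamma^{-h}}{2^{i+1}},\qquad k=\frac{2S\gamma^h}\Lambda>2.$$

By (B.3), $b(z)+\varepsilon\gamma^{-h}\ge2\beta$ at every step in $I$.

A *script* is a sequence $\sigma\in\{-1,0,1\}^T$. For $t\in I$, it defines the $\mathcal F_t$-measurable vector

$$f_t^\sigma=\hat P_z^{2^i}+\frac\beta S\sum_{u\in I,\,u<t}\sigma_uW_u.$$

Define the *true script* recursively. Set $\sigma_t=\operatorname{sign}\langle P_z-f_t^\sigma,W_t\rangle$ if $t\in I$ and $|\langle P_z-f_t^\sigma,W_t\rangle|>\beta$, and set $\sigma_t=0$ otherwise.

Each nonzero entry lowers $\|P_z-f^\sigma\|^2$ by at least $2\beta^2/S-\beta^2/S=\beta^2/S$. On $\mathcal G$, this squared distance starts at no more than $\iota2^{-i}$. The true script then has at most $k$ nonzero entries. There are at most $(2T+1)^k$ such scripts.

**3. The posterior mean tracks that description.** Fix a script with at most $k$ nonzero entries. If $t\in I$ and $\sigma_t=0$, let

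$$y_t=\langle f_t^\sigma-\bar P_{t,z},W_t\rangle,\qquad\phi_t=\operatorname{sign}(y_t)\,(|y_t|-\beta)_+.$$

Otherwise let $\phi_t=0$. Each $\phi_t$ is $\mathcal F_t$-measurable.

The variable $X_t=W_t(s_{t+1})\in[0,1]$ has mean $\langle\bar P_{t,z_t},W_t\rangle$ given $\mathcal F_t$. It has mean $\langle P_{z_t},W_t\rangle$ given $\mathcal F_t$ and $P$. By Hoeffding's lemma, applied in these two filtrations, both

$$\exp\sum_t\Big(\phi_t\big(X_t-\langle\bar P_{t,z_t},W_t\rangle\big)-\frac{\phi_t^2}8\Big)\quad\text{and}\quad\exp\sum_t\Big(\phi_t\big(\langle P_{z_t},W_t\rangle-X_t\big)-\frac{\phi_t^2}8\Big)$$

have expectation at most 1. Apply Markov's inequality to each, take a union bound over scripts, and add the logarithms. With probability at least $1-2T^{-3}$, all these scripts satisfy

$$\sum_t\phi_te'_t\le\frac14\sum_t\phi_t^2+Ck\iota.$$

For the true script, $|e'_t-y_t|\le\beta$ whenever $t\in I$ and $\sigma_t=0$. At those steps, $\phi_te'_t\ge\phi_t^2$ and $|\phi_t|\ge(|e'_t|-2\beta)_+$. The at most $k$ other steps of $I$ contribute at most 1 each. Except with probability $4T^{-3}$, therefore,

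$$\sum_{t\in I}(|e'_t|-2\beta)_+^2\le Ck\iota.$$

The sum never exceeds $T$, so the same bound holds in expectation. Summing over the at most $SA\iota$ pairs $(z,i)$ and adding Step 1 proves (b). ∎

### B.3 Proof of Theorem 6

Fix a prior. Call $t$ *interior* if steps $t,\dots,t+\ell-1$ lie in one phase and do not exceed $T$. The other steps contribute at most $\ell(T\varepsilon+1)$ to the regret.

For an interior step, use its plan throughout and put $U=V^*-\hat V$. Then

$$\mathrm{gap}(x_t,a_t)=U(x_t)+\big(\hat V(x_t)-Q^*(x_t,a_t)\big).\tag{B.4}$$

If $x'$ is the successor of $(x,a)$ under $P$, the Bellman equations give

$$Q^*(x,a)-\hat Q(x,a)\ge e(x,a)-b(z)+\gamma\,\mathbb E\,U(x'),\tag{B.5}$$

with equality when $\hat Q(x,a)<1$.

**1. Overestimation.** Write $g_t,b_t,e_t$ for the values at $(x_t,a_t)$. Apply (B.5) for $\ell$ steps along the agent's trajectory, using $-U(x)\le\hat V(x)-Q^*(x,a)$ and $\gamma^\ell\le1/T$. The second term of (B.4), summed over interior steps, has expectation at most

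$$1+H\,\mathbb E\sum_{t\le T}(g_t+b_t+|e_t|).$$

We bound the three sums in turn.

- The action rule gives $\mathbb Eg_t\le\ell\,\mathbb E\xi_1=\ell\varepsilon\ln(1+1/\varepsilon)\le\ell\varepsilon\iota$.
- At the $j$-th visit to $z$, the plan has $n(z)\ge j-J$, which is at least $j/2$ once $j>2J$. Hence $\sum_tb_t\le SA(2J+2\iota^2\Lambda/\varepsilon)\le C\iota^2T\varepsilon$.
- We have $|e_t|\le b_t+2\varepsilon+D_0(x_t,a_t)^2/\varepsilon$. Whether depth 0 is deep or shallow, Lemma 5 and $S\le\Lambda^2$ give $\mathbb E\sum_t|e_t|\le C\iota^2T\varepsilon$.

The total is at most $CH\ell\iota^2T\varepsilon$.

**2. Underestimation.** Condition on $P$ and on the history up to the arrival at $x_t$, before $\xi_t$ is drawn. Let $\mathbb E^*$ refer to the path $(y_0,a^*_0),(y_1,a^*_1),\dots$ of a deterministic optimal policy from $y_0=x_t$. Write $e^*_h,b^*_h,g^*_h,D^*_h$ for the values of $e,b,g,D_h$ at $(y_h,a_h^*)$, and let $G_h=\max_{j\le h}g^*_j$.

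If $\hat Q(y_h,a^*_h)=1$, then $U(y_h)\le0$. Otherwise (B.5) is an equality, and

$$U(y_h)=e^*_h-b^*_h-g^*_h+\gamma\,\mathbb E^*[U(y_{h+1})\mid y_h].$$

Let $\rho$ be the first $h$ with $\hat Q(y_h,a_h^*)=1$, capped at $\ell$. Then

$$U(x_t)\le\mathbb E^*\sum_{h<\rho}\gamma^h(e^*_h-b^*_h-g^*_h)+\frac1T.$$

Since $G_h\le\sum_{j\le h}g_j^*$, every path satisfies $\sum_{h<\rho}\gamma^hG_h\le H\sum_{h<\rho}\gamma^hg^*_h$. Also $e_h^*-b_h^*\le\varepsilon\gamma^{-h}+D_h^*$. Consequently,

$$U(x_t)\le\frac1T+\ell\varepsilon+\sum_{h<\ell}\gamma^h\,\mathbb E^*\Big(D^*_h-\frac{G_h}H\Big)_+.\tag{B.6}$$

By Lemma 5(a), the deep $h$ contribute at most $2\ell T^{-3}$ in expectation. For shallow $h$, the AM–GM inequality gives

$$\Big(D^*_h-\frac{G_h}H\Big)_+\le\varepsilon+\frac{H(D_h^*)^2}{\varepsilon+G_h}.$$

Fix an optimal path up to $(y_h,a_h^*)$. With probability $\varepsilon/(\varepsilon+G_h)$ we have $\xi_t\ge G_h$. In that case each action on the path is eligible when it is reached, and is chosen with probability at least $1/A$. The agent thus follows the path with at least $A^{-h-1}\varepsilon/(\varepsilon+G_h)$ times its probability under the optimal policy. Under the same conditioning,

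$$\mathbb E^*\frac{(D_h^*)^2}{\varepsilon+G_h}\le\frac{A^{h+1}}\varepsilon\,\mathbb E\,D_h(x_{t+h},a_{t+h})^2.$$

Remove the conditioning and sum over interior $t$. By Lemma 5(b) and (B.1), each shallow $h$ contributes to (B.6) a total of at most

$$T\varepsilon+\gamma^h\,\frac{HA^{h+1}}\varepsilon\cdot\frac{C\iota^2S^2A\gamma^h}\Lambda\le T\varepsilon+CH\iota^2\,\frac{SA\Lambda}\varepsilon\le CH\iota^2T\varepsilon.$$

There are at most $\ell$ such depths, so the first term of (B.4) also totals at most $CH\ell\iota^2T\varepsilon$.

**3. Removing the prior.** Undoing the reward scaling multiplies the bound by $H$. For every prior, some agent therefore has Bayesian regret at most

$$CH^2\ell\iota^2\sqrt{SA\Lambda T}\le CH^3A^{3/4}(\ln T)^3\sqrt{S^\kappa T}.$$

For a fixed automaton and $T$, there are finitely many deterministic agents, and randomized agents are their mixtures. Regret is bounded. The minimax theorem for a bounded game in which one player has finitely many pure strategies gives

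$$\min_{\text{agents}}\ \sup_P\ \mathrm{Reg}_T=\sup_\mu\ \min_{\text{agents}}\ \mathbb E_{P\sim\mu}\,\mathrm{Reg}_T,$$

where $\mu$ ranges over finitely supported priors. Hence a single agent attains the bound in every environment. ∎
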